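\documentclass[11pt, reqno]{amsart}
\usepackage{fullpage, amsthm, amsmath, amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\far}{\mathrm{far}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Cutoff for Systematic Scan dynamics of the Ising Model on General Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove cutoff for systematic scan dynamics of the Ising model beyond the complete graph. Consider a ferromagnet with arbitrary external fields, either on a graph of maximum degree $\Delta$ with $(\Delta-1)\tanh\beta<1$, or on $\mathbb Z^d$ with $\beta<\beta_c$. We show that the distance to equilibrium falls from near one to near zero within a bounded number of sweeps. This holds for every order of the sweep, for sweeps in a fresh random order, and from every initial configuration. Under Dobrushin's condition, with no restriction on the degrees or on the signs of the couplings, we obtain a window of order $n/k$ for the randomized scan of any length $k\le n$.
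\end{abstract}

\maketitle

{\footnotesize
\noindent {\em 2020 Mathematics Subject Classification.} Primary: 60J10; Secondary: 60K35, 82C20.

\noindent {\em Keywords and phrases.} Markov chain, mixing time, Ising model, systematic scan, cutoff phenomenon, maximal correlation.
}

\section{Introduction}

Cutoff for the Ising model has been established in many settings in which the vertex to be updated is drawn at random. Simulations often sweep through the vertices in order instead, and for these dynamics cutoff has been proved only on the complete graph. In this paper we prove it on general graphs up to the uniqueness threshold, and on the lattice up to the critical temperature.

Let $G=(V,\mathcal E)$ have $n$ vertices. The Ising measure on $\Omega=\{\pm1\}^V$ is
\[
\pi(\sigma)\propto\exp\Big(\sum_{uv\in\mathcal E}J_{uv}\sigma(u)\sigma(v)+\sum_v h_v\sigma(v)\Big).
\]
We put $J_{uv}=0$ off the edges, and boundary conditions are absorbed into the fields $h$. An update at $v$ gives $v$ the spin $y$ with probability
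\[
p_v(y\mid\sigma)=\frac{e^{yH_v(\sigma)}}{2\cosh H_v(\sigma)},\qquad H_v(\sigma)=h_v+\sum_uJ_{uv}\sigma(u).
\]
A \emph{scan} proceeds in rounds, each of which updates $k$ distinct vertices one after another. In a \emph{systematic scan}, $k=n$ and each round follows a prescribed ordering of $V$, which may change from round to round. In the \emph{randomized scan} of Jeon \cite{Jeo23}, $1\le k\le n$ and the rounds are independent uniformly random ordered $k$-tuples. The case $k=1$ is the Glauber dynamics.

Write $X_t$ for the configuration after $t$ rounds, and set
\[
d_\sigma(t)=\|\P_\sigma(X_t\in\cdot)-\pi\|_{TV},\qquad \tmix^\sigma(\epsilon)=\min\{t:d_\sigma(t)\le\epsilon\},\qquad \tmix(\epsilon)=\max_\sigma\tmix^\sigma(\epsilon).
\]
A sequence of chains has \emph{cutoff} with window $w_n$ if $w_n=o(\tmix(1/4))$ and $\tmix(\epsilon)-\tmix(1-\epsilon)=O(w_n)$ for each fixed $\epsilon\le1/2$. Our aim is the bound
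\begin{equation}\label{eq:window}
\tmix^\sigma(\epsilon)-\tmix^\sigma(1-\epsilon)\le C\,\frac nk\log\frac1\epsilon\qquad\text{for all }\sigma\in\Omega\text{ and }0<\epsilon\le\tfrac12 .
\end{equation}
It implies the same bound for $\tmix$.

Jeon asked whether \emph{scans share the cutoff phenomenon, and the order of the mixing time, with the Glauber dynamics}. Our first theorem concerns full sweeps of a ferromagnet. Let $\Theta_{uv}$ be the mean of $\sigma(u)\sigma(v)$ in the model with $h=0$, and call $\max_v\sum_u\Theta_{uv}$ the \emph{susceptibility}.

\begin{theorem}\label{thm:main1}
Let $0\le J_{uv}\le\beta$, let $h$ be arbitrary, and consider a systematic scan or the randomized scan with $k=n$. Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] $G$ has maximum degree at most $\Delta$, and $(\Delta-1)\tanh\beta<1$.
\item[(ii)] $G$ is a finite subgraph of $\mathbb Z^d$ or a $d$-dimensional torus, $d\ge2$, and $\beta<\beta_c(d)$.
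\item[(iii)] $G$ has maximum degree at most $\Delta$, the susceptibility is at most $\chi$, and the scan is systematic and visits at most $q$ independent sets in succession in each round.
\end{enumerate}
Then \eqref{eq:window} holds, with $C$ depending only on $\beta$ and on $\Delta$, $d$ or $(\Delta,\chi,q)$ respectively.
\end{theorem}

The second theorem allows unbounded degrees, couplings of both signs, and every scan length.

\begin{theorem}\label{thm:main2}
Suppose that $\sum_u\tanh|J_{uv}|\le\alpha<1$ for all $v$, and let $h$ be arbitrary. Then \eqref{eq:window} holds with $C=C(\alpha)$ for every systematic scan, and for the randomized scan with any $1\le k\le n$.
\end{theorem}

Thus cutoff occurs from any starting configurations for which the mixing time is much larger than $n/k$. This can fail for trivial reasons: if $J=0$, one sweep mixes exactly. For ferromagnets, a mild nondegeneracy assumption rules this out.

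\begin{theorem}\label{thm:main3}
In the setting of Theorem \ref{thm:main1} or Theorem \ref{thm:main2}, suppose that $J\ge0$, $|h_v|\le L$ and $\sum_{u,v}J_{uv}\ge n/L$ for a constant $L$. Then there are constants $c_1,c_2>0$ such that, for large $n$,
\[
c_1nk^{-1}\log n\le\tmix(1/4)\le c_2nk^{-1}\log n .
\]
In particular, the scan has cutoff with window $n/k$.
\end{theorem}

We make two remarks on these statements. First, the temperature ranges are the natural ones. Beyond the threshold in (i), the Glauber dynamics is exponentially slow on random regular graphs (see \cite{MS13}), and hence so is every fixed-order scan \cite{GM24}. On the complete graph with $J_{uv}=\beta/n$, Theorem \ref{thm:main2} covers all $\beta<1$, while at $\beta=1$ the Glauber dynamics has no cutoff \cite{DLP09}. Second, we do not identify the location of the cutoff, and we have not proved Theorem \ref{thm:main1} for $k<n$.

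The window bound comes from a single estimate: the maximal correlation between $X_t$ and $X_{t+s}$ decays exponentially in $s$, uniformly in $t$ and in the starting point. To prove it, we resample one update and follow the resulting damage. Only surviving damage carries information, and two such perturbations are uncorrelated unless their damage meets. Section 2 turns this into a criterion. Sections 3, 4 and 5 prove Theorems \ref{thm:main1}, \ref{thm:main2} and \ref{thm:main3} respectively. The Appendix checks the hypotheses of Section 3 in cases (i)--(iii).

\subsection{Background and previous research}

For the Glauber dynamics, cutoff on the complete graph was proved in \cite{LLP10} and \cite{DLP09}. Lubetzky and Sly proved it on tori \cite{LS13}, later for all $\beta<\beta_c$ with a bounded window \cite{LS16}, and on arbitrary bounded-degree graphs when $\beta\Delta$ is below a small constant \cite{LS17}. Pedrotti and Salez \cite{PS25} derived cutoff for high temperature samplers from a curvature condition.

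For scans, most results concern the order of the mixing time. Upper bounds are known under Dobrushin's condition \cite{DGJ08}, spatial mixing \cite{BCSV19}, spectral independence \cite{BZ23} and approximate tensorization of entropy \cite{BR26b}. Jeon \cite{Jeo23} proved cutoff for the randomized scan on the complete graph when $k=o(n^{1/3})$, and conjectured it for full sweeps. Blanca and Rafid \cite{BR26a} proved cutoff, with its location, for the fixed-order scan of the mean-field Potts model, which includes the Ising case. Both proofs follow the magnetization and rely on the mean-field structure. We know of no earlier cutoff result for sweeps of the Ising model on other graphs, including the row-by-row and checkerboard sweeps of $\mathbb Z^2$.

Several ingredients are borrowed. Lemma \ref{lem:window} is a discrete-time form of the argument of Pedrotti and Salez \cite{PS26}, who bound the window using a $\chi^2$-divergence whose reference measure moves with the chain. The resampling in Lemma \ref{lem:sym} is in the tradition of the Efron--Stein inequality and of \cite{Cha08}. The principle that rarely used randomness has little effect underlies \cite{SS10} and \cite{LS16}. Lemma \ref{lem:frozen} adapts a recursion of Mossel and Sly \cite{MS13}, and the linear bounds for scans in Section 4 go back to \cite{DGJ08}. The main new steps are Propositions \ref{prop:criterion} and \ref{prop:heal}.

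\section{Preliminaries}

Constants $C,c>0$ depend only on the parameters in the hypotheses and may change from line to line. Put $\kappa=k/n$. Each round contains a given vertex with probability $\kappa$, independently of the other rounds. A single update is called a \emph{step}. Step $i$ lies in round $r(i)=\lceil i/k\rceil$, updates the vertex $v_i$, and produces the intermediate state $Y_i$, so that $X_t=Y_{kt}$. Inequalities between vectors or matrices are entrywise, and $f(D)=\sum_{v\in D}f(v)$.

Let $R_{uv}=\tanh|J_{uv}|$. Under our hypotheses $|J_{uv}|\le CR_{uv}$. An update at $v$ is \emph{driven by} a uniform variable $U$ if it gives $+1$ exactly when $U\le p_v(+1\mid\sigma)$. Changing the spin at $u$ moves this threshold by at most $R_{uv}$. So if two configurations agree off $D$ and are updated at $v$ with the same $U$, then
\begin{equation}\label{eq:dob}
\P(\text{the new spins differ})\le(R\one_D)(v).
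\end{equation}

We shall prove that for every starting point, all $t,s\ge0$ and every function $\phi$,
\begin{equation}\label{eq:decor}
\Var\big(\E[\phi(X_t)\mid X_{t+s}]\big)\le Ce^{-c\kappa s}\Var\phi(X_t).
\end{equation}

\begin{lemma}\label{lem:window}
If \eqref{eq:decor} holds for all the scans under consideration, then so does \eqref{eq:window}.
\end{lemma}

\begin{proof}
Let $\mu$ be the law of $X_t$ and let $P$ be the kernel of the next $s$ rounds. If $\nu$ has density $\phi$ with respect to $\mu$, then $\nu P$ has density $\E[\phi(X_t)\mid X_{t+s}]$ with respect to $\mu P$. Hence
\[
\|\nu P-\mu P\|_{TV}\le Ce^{-c\kappa s}\Var_\mu(d\nu/d\mu)^{1/2}.
\]
The same holds with $\pi$ in place of $\mu$: insert $m$ independent copies of the first round at the beginning of the scan, and let $m\to\infty$.

Now take $t=\tmix^\sigma(1-\epsilon)$ and let $\nu$ be proportional to $\min(\mu,\pi)$. Its density with respect to either measure is at most $1/\epsilon$, so both variances are at most $1/\epsilon$. The triangle inequality gives $d_\sigma(t+s)\le Ce^{-c\kappa s}\epsilon^{-1/2}$, which implies \eqref{eq:window}.
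\end{proof}

We now define the perturbations. Let $y_i=Y_i(v_i)$, and call $Z=(Z_i)_{i\ge1}$, with $Z_i=(v_i,y_i)$, the \emph{path}. For each step $a$ take independent uniform variables $W^a=(W^a_0,W^a_a,W^a_{a+1},\dots)$, independent of $Z$ and of the other families. The \emph{replica} $Z^a$, with states $Y^a_i$, is the following function of $Z$ and $W^a$.

\begin{itemize}
\item It agrees with $Z$ before step $a$.
\item Using $W_0^a$, draw $v_a'$ from the conditional law of $v_a$ given $v_1,\dots,v_{a-1}$, and put $S_a=\{v_a,v_a'\}$. For a systematic scan $v_a'=v_a$. In round $r(a)$ the replica uses the vertex sequence of $Z$ with $v_a$ and $v_a'$ interchanged. In later rounds it uses the same vertices as $Z$.
\item A step $i\ge a$ is \emph{exceptional} for $a$ if $r(i)=r(a)$ and $v_i\in S_a$, and \emph{ordinary} otherwise. Step $a$ is exceptional, and at most one other step is. At an exceptional step the replica is driven by $W_i^a$.
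\item At an ordinary step let $p=p_{v_i}(+1\mid Y_{i-1})$. The replica is driven by $U_i^a$, which equals $p(1-W_i^a)$ if $y_i=+1$ and $p+(1-p)W_i^a$ if $y_i=-1$.
\end{itemize}
At an ordinary step, $U_i^a$ is uniform given the past, and it drives $Y$ as well as $Y^a$. The replica takes the spin $-y_i$ exactly when
\begin{equation}\label{eq:flip}
W_i^a<1-p_{v_i}(y_i\mid Y^a_{i-1})\big/p_{v_i}(y_i\mid Y_{i-1}).
\end{equation}
Given $Z_1,\dots,Z_{a-1}$, the pair $(Z,Z^a)$ is exchangeable. Indeed, the two vertex sequences are exchangeable, and each pair of spins is drawn either independently or with a common uniform variable. Under the same conditioning, $Z_a^a$ is independent of $Z$ and has the law of $Z_a$.

The \emph{damage} of $a$ is defined by $D_i^a=\emptyset$ for $i<a$ and $D_a^a=S_a$. It is unchanged at a later exceptional step. At an ordinary step, $v_i$ is put in or left out according to whether the two new spins differ. Thus $Y_i^a=Y_i$ off $D_i^a$, and $S_a\subset D^a_i$ for the rest of round $r(a)$. After step $a$, the damage can change at step $i$ only at the vertex $v_i$.

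Let $\cG_i$ be generated by $Z_1,\dots,Z_i$ and all $W_0^b,W_j^b$ with $b\le j\le i$. Let $\cH_a$ be generated by $\cG_{a-1}$, $Z_a$ and $Z_a^a$. Write $\omega$ for the schedule $(v_i,v_i')_{i\ge1}$.

For $b<a$, apply the construction for $b$ to the path $Z^a$, with the same variables $W^b$. This gives a fourth path with states $Y^{ab}$, and a damage process $D^b(Z^a)$. The \emph{meeting time} $\zeta=\zeta_{ab}$ equals $a$ if $S_a$ intersects $D^b_{a-1}$. Otherwise it is the first step $i\ge a$ at which one of the relations
\begin{equation}\label{eq:sep}
D_i^a\cap D_i^b=\emptyset,\qquad D_i^b(Z^a)=D_i^b,\qquad Y_i^{ab}=Y_i\,Y_i^a\,Y_i^b
\end{equation}
fails, where the product is taken vertex by vertex. All three relations hold at $i=a-1$.

\begin{lemma}\label{lem:hazard}
Suppose that $S_a\cap D_{a-1}^b=\emptyset$ and $\zeta\ge i\ge a$. Put $F^a=R\one_{D^a_{i-1}}$ and $F^b=R\one_{D^b_{i-1}}$. Given $\cG_{i-1}$ and $\omega$, the probability that $\zeta=i$ is at most
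\[
\begin{cases}
C\,F^a(v_i)F^b(v_i)&\text{if step $i$ is ordinary for both $a$ and $b$},\\
C\,F^b(S_a)&\text{if it is exceptional for $a$},\\
F^a(S_b)&\text{if it is exceptional for $b$}.
\end{cases}
\]
For $i=a$ the bound also holds given $\cH_a$.
\end{lemma}

\begin{proof}
No step is exceptional for both indices: if $r(a)=r(b)$, then $S_b\subset D^b_{a-1}$ is disjoint from $S_a$. By \eqref{eq:sep}, we have $Y^{ab}-Y^a=Y^b-Y$ at step $i-1$.

In the first case, the local fields of $Y,Y^a,Y^b,Y^{ab}$ at $v_i$ therefore have the form $H$, $H+A$, $H+B$, $H+A+B$, with $|A|\le CF^a(v_i)$ and $|B|\le CF^b(v_i)$. Put
\[
\ell_y(H)=yH-\log\cosh H,\qquad \theta(y,H)=\big(1-e^{\ell_y(H+B)-\ell_y(H)}\big)^+ .
\]
Let $y,y'$ be the new spins of $Y$ and $Y^a$. By \eqref{eq:flip}, $Y^b$ takes the spin $-y$ when $W_i^b<\theta(y,H)$, and $Y^{ab}$ takes the spin $-y'$ when $W_i^b<\theta(y',H+A)$. Since $|\ell_y'|\le2$ and $|\ell_y''|\le1$, we have $\theta\le2|B|$ and $|\theta(y,H)-\theta(y,H+A)|\le|AB|$. The relations \eqref{eq:sep} persist unless $y\ne y'$ and $W_i^b$ is below one of the two thresholds, or $y=y'$ and $W_i^b$ lies between them. By \eqref{eq:dob}, this has probability at most $2|B|F^a(v_i)+|AB|$.

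In the second case, $Y,Y^b$ update a vertex of $S_a$, and so do $Y^a,Y^{ab}$. The relations persist if the two new spins agree within each of these pairs. Even given the new spins of $Y$ and $Y^a$, the bound $\theta\le2|B|$ shows that this fails with probability at most $CF^b(S_a)$.

In the third case, $Y,Y^a$ update one vertex of $S_b$ with a common uniform variable, and $Y^b,Y^{ab}$ update the other with the common variable $W_i^b$. Again the relations persist if the spins agree within each pair. Each pair agrees off $D^a_{i-1}$, so \eqref{eq:dob} applies.
\end{proof}

Fix $t$, $s$ and $\phi$, and put $N=kt$. For $a\le N$, let $\phi_a$ be the $a$-th increment of the martingale $\E[\phi(X_t)\mid Z_1,\dots,Z_a]$, regarded as a function of the path. Define
\[
\xi_a=\phi_a(Z)-\phi_a(Z^a),\qquad \Xi^2=\sum_{a\le N}\E\xi_a^2=2\Var\phi(X_t),
\]
and
\[
E_a=\{D^a_{k(t+s)}\ne\emptyset\},\qquad I_{ab}=\{\zeta_{ab}\le k(t+s)\}.
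\]
Note that $\xi_a$ and $\xi_b$ are $\cH_a$-measurable for $b<a$.

\begin{lemma}\label{lem:sym}
We have
\[
\Var\big(\E[\phi(X_t)\mid X_{t+s}]\big)\le\sum_{a\le N}\E[\xi_a^2;E_a]+\sum_{b<a\le N}\E\big[|\xi_a\xi_b|;E_a\cap I_{ab}\big].
\]
\end{lemma}

\begin{proof}
Let $g=\E[\phi(X_t)\mid X_{t+s}]-\E\phi(X_t)$. Since $\E[\phi_a(Z^a)\mid Z]=0$, we have $\E g^2=\sum_a\E[g\xi_a]$. Exchanging $Z$ and $Z^a$ changes the sign of $\xi_a$ and preserves $E_a$. Off $E_a$ it also preserves $g$. Hence $\E[g\xi_a;E_a^c]=0$, and the Cauchy--Schwarz inequality gives
\[
\E g^2\le\E\Big(\sum_a\xi_a\one_{E_a}\Big)^2 .
\]
For $b<a$, make the same exchange with $W^b$ held fixed. This does not change $\xi_b$, so
\[
2\,\E[\xi_a\xi_b\one_{E_a}\one_{E_b}]=\E\big[\xi_a\xi_b\one_{E_a}\big(\one_{E_b}(Z)-\one_{E_b}(Z^a)\big)\big].
\]
The last factor vanishes off $I_{ab}$.
\end{proof}

The weights $\xi_a$ are arbitrary, and they may concentrate on histories in which many earlier perturbations have accumulated near $v_a$. The next proposition deals with this by bounding the accumulated damage in terms of itself. Let $O_{ab}$ be the number of steps $i$ with $v_i\in D^a_{i-1}\cap D^b_{i-1}$.

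\begin{proposition}\label{prop:criterion}
Let $M_1,M_2,\dots$ be nonnegative deterministic matrices with row and column sums at most $K$, and put $m_{ab}=\langle\one_{S_a},M_{r(a)}\one_{D^b_{a-1}}\rangle$. Suppose that for all $b<a\le N$, and in the first line for all $a\le N$,
\begin{align}
\P(E_a\mid\cH_a)&\le Ke^{-c\kappa s}, & \E[O_{aa}\mid\cH_a]&\le K,\label{eq:crit1}\\
\P(E_a\cap I_{ab}\mid\cH_a)&\le e^{-c\kappa s}m_{ab}, & \E[O_{ab}\mid\cH_a]&\le m_{ab}.\label{eq:crit2}
\end{align}
Then \eqref{eq:decor} holds with $C=C(K)$.
\end{proposition}

\begin{proof}
Put $z_i(u)=\sum_{b\le N}|\xi_b|\one\{u\in D_i^b\}$, which is $\cG_i$-measurable, and
\[
\Sigma=\sum_{b<a\le N}\E\big[|\xi_a\xi_b|m_{ab}\big]=\sum_{a\le N}\E\big[|\xi_a|\,(M_{r(a)}z_{a-1})(S_a)\big].
\]
By Lemma \ref{lem:sym}, it suffices to prove $\Sigma\le C\Xi^2$. The assumptions on $O_{ab}$ give
\[
Q:=\sum_{i\ge1}\E\,z_{i-1}(v_i)^2=\sum_{a,b\le N}\E\big[|\xi_a\xi_b|O_{ab}\big]\le K\Xi^2+2\Sigma .
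\]
Given $\cG_{a-1}$, the vertices $v_a$ and $v_a'$ have the same law. So the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:CS}
\Sigma^2\le4K\,\Xi^2\sum_a\E\sum_uM_{r(a)}(v_a,u)\,z_{a-1}(u)^2 .
\end{equation}

Between consecutive updates of $u$, the quantity $z(u)^2$ is nondecreasing. Write it as a sum of nonnegative increments, the first being its value just after the update. The increments of one such interval add up to a term of $Q$.

An increment made at step $i$ is $\cG_i$-measurable. It enters \eqref{eq:CS} with the coefficient $\sum_aM_{r(a)}(v_a,u)$, where $a>i$ runs up to the next update of $u$. The rest of round $r(i)$ contributes at most $K$ to this coefficient. Round $r(i)+m+1$ is reached with conditional probability at most $(1-\kappa)^m$, and then contributes at most $\kappa K$ on average. Hence the coefficient has conditional mean at most $2K$, and
\[
\Sigma^2\le8K^2\Xi^2Q\le8K^2\Xi^2(K\Xi^2+2\Sigma).
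\]
Since $\Sigma$ is finite, it follows that $\Sigma\le C\Xi^2$.
\end{proof}

\section{Main results: bounded susceptibility regime}

In this section we prove Theorem \ref{thm:main1}. Assume $k=n$ and $0\le J\le\beta$ throughout. Call a path in $G$ \emph{increasing} for an ordering of $V$ if its vertices occur in that order. We use two conditions, which are verified in the Appendix.
\begin{enumerate}
\item[(S)] The degrees are at most $\Delta$, where $\Delta\ge2$, and the susceptibility is at most $\chi$.
\item[(F)] There are $\lambda>1$ and a symmetric matrix $\Gamma$ with row sums at most $\chi'$ with the following property. For every ordering that the scan can use, the sum of $\prod_{j=1}^{\ell}\lambda R_{u_{j-1}u_j}$ over all increasing paths $u=u_0,\dots,u_\ell=v$, $\ell\ge0$, is at most $\Gamma_{uv}$.
\end{enumerate}

\begin{theorem}\label{thm:SF}
Under {\rm(S)} and {\rm(F)}, the estimate \eqref{eq:decor} holds.
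\end{theorem}

Until the last step of the proof we condition on the schedule, and all bounds are uniform in it. Write $B(v,\ell)$ for a ball in the graph distance, and let $\mathsf I_\ell(u,w)=\one\{\dist(u,w)\le\ell\}$. For a nonnegative matrix $M$, let $\|M\|_\vartheta$ be the largest row or column sum of $M(u,w)e^{\vartheta\dist(u,w)}$, where zero entries contribute zero. This norm is submultiplicative.

\subsection{Healing of a single disagreement}

We use two published results. The inequality of Ding, Song and Sun \cite[Theorem 1.1]{DSS23} implies that for arbitrary fields, and after pinning any other spins,
\begin{equation}\label{eq:DSS}
\pi(\sigma(v)=1\mid\sigma(u)=1)-\pi(\sigma(v)=1\mid\sigma(u)=-1)\le\Theta_{uv}.
\end{equation}
The censoring theorem of Peres and Winkler \cite{PW13} concerns an initial law whose density with respect to $\pi$ is increasing. It states that the density stays increasing under any sequence of updates, and that omitting updates makes the resulting law stochastically larger. The symmetric statement holds for decreasing densities.

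\begin{lemma}\label{lem:frozen}
There are an integer $m_0\le C$ and a nonnegative matrix $\Pi$ with $\|\Pi\|_0\le1/2$ such that the following holds. Let $\Lambda\subset V$, and let $s,t$ be multiples of $m_0$. Run chains $Y^+$ and $Y^-$ from the all-plus and all-minus configurations for $s+t$ rounds with common uniform variables, skipping all updates in $\Lambda$ during the first $s$ rounds. Then, at the end,
\[
\P\big(Y^+(w)\ne Y^-(w)\big)\le2^{1-s/m_0}+(\Pi^{t/m_0}\Theta\one_\Lambda)(w).
\]
\end{lemma}

\begin{proof}
First consider two ordered chains with no skipped updates, the upper with an increasing density and the lower with a decreasing one. Let $\delta_m(v)$ be the probability that they disagree at $v$ after $m$ rounds. Fix $v$ and $1\le\ell\le\ell_0$. Omitting all updates outside $B(v,\ell)$ during the next $m_0$ rounds can only increase $\delta_{m+m_0}(v)$.

The outcome of an update is independent of the neighbors with probability at least $1-\tanh(\Delta\beta)$. So for $m_0=m_0(\ell_0,\epsilon)$, each censored chain ends within total variation distance $\epsilon$ of its equilibrium in the ball. The censored chains agree at $v$ if they started in agreement on $B(v,\ell+1)$. Applying \eqref{eq:DSS} to one boundary spin at a time gives
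\[
\delta_{m+m_0}(v)\le\sum_{u:\dist(u,v)=\ell+1}\Theta_{uv}\delta_m(u)+2\epsilon\,(\mathsf I_{\ell_0+1}\delta_m)(v).
\]
Averaging over $\ell$ yields $\delta_{m+m_0}\le\Pi\delta_m$, with $\Pi=\Theta/\ell_0+2\epsilon\,\mathsf I_{\ell_0+1}$. Choose $\ell_0\ge4\chi$, and then $\epsilon$ small, so that $\|\Pi\|_0\le1/2$.

During the first $s$ rounds, $Y^\pm$ are scans for Ising models on $V\setminus\Lambda$ with additional fields. These models satisfy (S) by Griffiths' inequality. By the recursion just proved, the one-vertex marginals of $Y^\pm$ at time $s$ are within $2^{-s/m_0}$ of those of $\pi(\cdot\mid\sigma\equiv\pm1\text{ on }\Lambda)$. With \eqref{eq:DSS}, this gives $\delta_s\le2^{1-s/m_0}+\Theta\one_\Lambda$. The laws of $Y^+$ and $Y^-$ at time $s$ have increasing and decreasing densities with respect to $\pi$, so the recursion applies to the last $t$ rounds.
\end{proof}

We also need crude bounds over short times. Consider two chains with common uniform variables, all of whose disagreements lie in a set $D_0$ of \emph{initial} vertices or were created by common updates. When an update at $v$ creates a disagreement, change the disagreeing neighbors of $v$ one at a time, in a fixed order. The threshold passes the uniform variable at one of these changes, and we call the first such neighbor the \emph{parent}. Given the past, $u$ is the parent with probability at most $R_{uv}$.

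Tracing parents backwards gives a \emph{trail}: an initial vertex $u_0$, followed by updates at $u_1,\dots,u_\ell$ in chronological order. Consecutive updates of a trail lie in the same round or in successive rounds. The \emph{weight} of the trail is $\prod_jR_{u_{j-1}u_j}$. A prescribed family of trails with no update in common occurs with probability at most the product of the weights. This remains true when the trails belong to different pairs of chains, provided that each driving variable is uniform given the joint past.

Within a round, the updates of a trail form an increasing path. Also $\ell\ge\dist(u_0,u_\ell)$ and $\ell+1\le C\lambda^{\ell/2}$. So by (F), the sum of $(\ell+1)\times\text{weight}$ over the trails from $u$ to $w$ within $t\ge1$ rounds is at most
\[
\Gamma_t(u,w):=C\lambda^{-\dist(u,w)/2}\Big(I+t\sum_{j=1}^t(\lambda R\Gamma)^j\Big)(u,w).
\]
With $\vartheta_0=\frac12\log\lambda$, we have $1\le\|\Gamma_t\|_{\vartheta_0}\le e^{Ct}$. Fix an integer $A_1$ so large that $\Gamma_t^{\far}=\Gamma_t\one\{\dist>A_1t\}$ satisfies
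\begin{equation}\label{eq:far}
\|\Gamma_t^{\far}\|_{\vartheta_0/2}\,\|\Gamma_t\|_{\vartheta_0}\le e^{-t}\qquad\text{for all }t\ge1.
\end{equation}

Let $x^{u\pm}$ be the configuration $x$ with the spin at $u$ set to $\pm1$. For $t$ given consecutive rounds, define
\[
\Psi_t(u,w)=\max_x\P\big(\text{the chains from $x^{u+}$ and $x^{u-}$ disagree at $w$ after these rounds}\big),
\]
where the two chains use common uniform variables. Let $\psi(t)$ be the supremum of $\|\Psi_t\|_0$ over all models and orderings that satisfy (S) and (F) with the given constants. Since $\Psi_t\le\Gamma_t$, we have $\psi(t)\le e^{Ct}$.

If two configurations differ on $D$, interpolate between them by changing the vertices of $D$ one at a time, in a fixed order. This assigns to each $u\in D$ a pair of the form $x^{u\pm}$, which we call its \emph{lineage}. Every later disagreement of the original pair is a disagreement of some lineage. In particular, $\psi(s+t)\le\psi(s)\psi(t)$.

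We need a local version of $\Psi_t$. Let $\dist(u,w)\le A_1t$, and let $A_2>A_1$ be an integer. Update only the ball $B(u,A_2t)$, starting from $x^{u+}$ with the outside frozen to plus, and from $x^{u-}$ with the outside frozen to minus. Let $\mathcal A(u,w)$ be the event that these two chains disagree at $w$ after $t$ rounds. By monotonicity, $\mathcal A(u,w)$ contains the event in the definition of $\Psi_t$. It depends only on $x$ and on the uniform variables in the ball.

Put $\widehat\Psi_t(u,w)=\max_x\P(\mathcal A(u,w))$, and $\widehat\Psi_t(u,w)=0$ if $\dist(u,w)>A_1t$. Freezing the outside affects $w$ only through a trail that starts outside the ball. Hence
\[
\widehat\Psi_t(u,w)\le\Psi_t(u,w)+2\|\Gamma_t\|_{\vartheta_0}e^{-\vartheta_0(A_2-A_1)t}.
\]
A ball of radius $\ell$ has at most $\Delta^{\ell+1}$ vertices, so we can fix $A_2$ such that
\begin{equation}\label{eq:local}
\|\widehat\Psi_t\|_0\le\psi(t)+e^{-t}\qquad\text{for all }t\ge1.
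\end{equation}

The difficulty in the next proposition is that a disagreement which survives for a long time biases its own surroundings. We avoid this by fixing its route in advance and freezing a neighborhood of that route.

\begin{proposition}\label{prop:heal}
We have $\psi(t)\le Ce^{-ct}$.
\end{proposition}

\begin{proof}
By submultiplicativity, it suffices to show that $\psi(t)<1$ for some $t$. Suppose not. Then $\psi\ge1$, and $\psi(t)=e^{\gamma t+o(t)}$ for some $\gamma\ge0$. Choose integers $m_1$, and then $m$, such that
\[
\Delta^{A_2}2^{-m_1/m_0}\le e^{-1},\qquad\Delta^{A_1m_1}2^{-m/m_0}\le e^{-1}.
\]
Let $t$ be a multiple of $m_0$. Divide $(m+m_1)t$ rounds into $m$ blocks of $t$ rounds and a last block of $m_1t$ rounds.

Start from $x^{u_0\pm}$, and pass to lineages at the end of each of the first $m$ blocks. If there is a disagreement at $w$ at the end, then some route $u_0,u_1,\dots,u_m,u_{m+1}=w$ \emph{succeeds}. This means that for each $j$, the lineage $x_{j-1}^{u_{j-1}\pm}$ at the start of block $j$ disagrees at $u_j$ at the end of that block. The configuration $x_j$ is then given by the interpolation.

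Call a route \emph{long} if one of its jumps exceeds $A_1$ times the length of its block, and \emph{short} otherwise. The success probability of a route is at most the product of the entries of the kernels $\Psi$ of the blocks. By \eqref{eq:far}, long routes contribute at most $(m+1)e^{-t}\psi(t)^m\psi(m_1t)$ to the norm.

Fix a short route and put $\Lambda=\bigcup_{j<m}B(u_j,A_2t)$. This set contains $u_0,\dots,u_m$. Let $Y^\pm$ be the chains of Lemma \ref{lem:frozen}, with $\Lambda$ frozen during the first $m$ blocks, driven by the same uniform variables as the lineages. By induction, all lineages along the route lie between $Y^-$ and $Y^+$. So success implies the events $\mathcal A(u_{j-1},u_j)$ for $j\le m$, and also $Y^+(w)\ne Y^-(w)$ at the end.

Now condition on all uniform variables outside $\Lambda$, and on all those of the last block. This determines $Y^\pm$. The event $\mathcal A(u_{j-1},u_j)$ depends only on $x_{j-1}$ and on variables of block $j$ inside $\Lambda$, which are still independent and uniform. Therefore the route succeeds with probability at most
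\[
\prod_{j=1}^m\widehat\Psi_t^{(j)}(u_{j-1},u_j)\cdot\Big[2^{1-mt/m_0}+\sum_{j<m}\big(\Pi^{m_1t/m_0}\Theta\,\mathsf I_{A_2t}\big)(w,u_j)\Big],
\]
where $\widehat\Psi_t^{(j)}$ is the local kernel of block $j$.

Sum this over short routes, with either $u_0$ or $w$ fixed. For the first term in the bracket, there are at most $\Delta^{A_1m_1t+1}$ choices of $w$ given $u_m$, or of $u_m$ given $w$. In the second term, the matrix has norm at most $\chi2^{-m_1t/m_0}\Delta^{A_2t+1}$. By \eqref{eq:local} and the choice of $m_1$ and $m$, the sum is at most $Ce^{-t}\psi(t)^m$. Altogether,
\[
\psi\big((m+m_1)t\big)\le Ce^{-t}\psi(t)^m\psi(m_1t).
\]
As $t\to\infty$, this contradicts $\psi(t)=e^{\gamma t+o(t)}$.
\end{proof}

\subsection{Cutoff window upper bound}

Consider two pairs of chains with disagreement sets $D_i$ and $D_i'$. The first pair is driven by $(U_i)$ and the second by $(U_i')$. We assume only that each of $U_i$ and $U_i'$ is uniform given the joint past. Say that a \emph{contact} occurs at step $i$ if $\dist(D_i,D_i')\le2$.

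Trails of the two pairs share no update up to and including the first contact, because a shared update would produce a contact one step earlier. So over a period of $t$ rounds, starting from $D_0$ and $D_0'$,
\begin{equation}\label{eq:pair}
\P(w\in D,\ w'\in D'\text{ at the end, no contact})\le\sum_{u\in D_0,\,u'\in D_0'}\Gamma_t(u,w)\Gamma_t(u',w').
\end{equation}
Let $\mathcal N$ be $|D_0|$ plus the number of updates in the period that leave a disagreement in the first pair. Then
\begin{equation}\label{eq:contact}
\E[\mathcal N;\text{ contact}]\le C|D_0|\,\|\Gamma_t\|_0\sum_{u\in D_0,\,u'\in D_0'}(\Gamma_t\mathsf I_2\Gamma_t^\top)(u,u').
\end{equation}
To see this, sum over the two trails that produce the first contact, and let $\ell$ be the length of the first. Every other update counted by $\mathcal N$ lies at the end of a trail that starts in $D_0$ or branches off the first trail. This branch shares no update with the two trails. Such branches have total weight at most $(|D_0|+\ell)\|\Gamma_t\|_0$, and the factor $\ell+1$ is allowed for in $\Gamma_t$.

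Now let the two pairs start after round $r$ from $x^{u\pm}$ and $x'^{u'\pm}$. Define
\[
\Phi_r(u,u')=\sup\ \E\Big[\one\{\text{a contact ever occurs}\}+\sum_{r'\ge r}|D_{nr'}\cap D'_{nr'}|\Big],
\]
where the supremum is over $x$, $x'$ and the joint law of the driving variables. Proposition \ref{prop:heal} gives $\Phi_r(u,u')\le C$.

\begin{lemma}\label{lem:two}
There is a constant $\vartheta>0$ such that $\sup_r\|\Phi_r\|_\vartheta\le C$.
\end{lemma}

\begin{proof}
Fix $t$ with $\psi(t)+e^{-t}\le1/4$ and $e^{-t}\le1/8$. Fix $0<\vartheta\le\vartheta_0/2$ with $e^{\vartheta A_1t}\le2$. Then $\|\widehat\Psi_t\|_\vartheta\le1/2$ by \eqref{eq:local}.

Run the next $t$ rounds. If a contact occurs in them, the quantity defining $\Phi_r$ has conditional mean at most $C\mathcal N$, by Proposition \ref{prop:heal}. Otherwise, passing to lineages bounds its conditional mean by the sum of $\Phi_{r+t}(w,w')$ over $w\in D$ and $w'\in D'$.

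Suppose that $\dist(u,u')>2A_2t$. The variables $U_i$ in $B(u,A_2t)$ and $U_i'$ in $B(u',A_2t)$ belong to different steps, so they are independent. If both $\dist(u,w)$ and $\dist(u',w')$ are at most $A_1t$, the probability in \eqref{eq:pair} is therefore at most $\widehat\Psi_t(u,w)\widehat\Psi_t(u',w')$. For the other pairs $(w,w')$ we use \eqref{eq:pair} itself. Together with \eqref{eq:contact} and $\Phi_r\le C$, this gives
\[
\Phi_r\le C\,\mathsf I_{2A_2t}+C\,\Gamma_t\mathsf I_2\Gamma_t^\top+\widehat\Psi_t\Phi_{r+t}\widehat\Psi_t^\top+\Gamma_t^{\far}\Phi_{r+t}\Gamma_t^\top+\Gamma_t\Phi_{r+t}(\Gamma_t^{\far})^\top .
\]
By \eqref{eq:far}, $\|\Phi_r\|_\vartheta\le C+\frac12\|\Phi_{r+t}\|_\vartheta$. Since $V$ is finite, $\sup_r\|\Phi_r\|_\vartheta$ is finite, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:SF}]
We verify Proposition \ref{prop:criterion}. We may assume $s\ge1$, and we condition on $\cH_a$ and $\omega$.

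For the rest of round $r(a)$, trace the damage of $a$ by trails from $S_a$. At the end of that round its mean size is at most $2\|\Gamma_1\|_0$. From then on it is covered by lineages driven by $U^a$, one for each damaged vertex. (A vertex of $S_a$ at which the spins agree is given an arbitrary lineage.) Proposition \ref{prop:heal} now gives \eqref{eq:crit1}.

Let $b<a$, and let $\mathcal C$ be the event that $\dist(S_a,D^b_{a-1})\le2$, or that $D^a$ and $D^b$ have a contact at some step $i\ge a$. By Lemma \ref{lem:hazard}, $I_{ab}\subset\mathcal C$ almost surely. Also $O_{ab}=0$ off $\mathcal C$. If $\dist(S_a,D^b_{a-1})>2$, then $D^b_a\subset D^b_{a-1}$, and we trace the damage of $b$ by trails from $D^b_{a-1}$.

The event $\mathcal C$ is covered by events $\mathcal C_{wu}$, indexed by $w\in S_a$ and $u\in D^b_{a-1}$. Here $\mathcal C_{wu}$ says that one of the following happens:
\begin{itemize}
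\item $\dist(w,u)\le2$;
\item trails from $w$ and $u$ produce the first contact, within round $r(a)$;
\item there is no contact in that round, and trails from $w$ and $u$ lead to two vertices, damaged at its end, whose lineages have a contact later.
\end{itemize}
In the first case, $O_{ab}\le O_{aa}$ has conditional mean at most $C$, and in the second at most $C\mathcal N$. If there is no contact in round $r(a)$, then $O_{ab}=\sum_{r'\ge r(a)}|D^a_{nr'}\cap D^b_{nr'}|$. So the trail bounds behind \eqref{eq:pair} and \eqref{eq:contact} give
\[
\P(\mathcal C_{wu})\le\widehat M(w,u),\qquad\E\,O_{ab}\le\sum_{w\in S_a,\,u\in D^b_{a-1}}\widehat M(w,u),\qquad\widehat M:=C\,\Gamma_1(\mathsf I_2+\Phi_{r(a)})\Gamma_1^\top .
\]
By Lemma \ref{lem:two}, $\|\widehat M\|_\vartheta\le C$.

Choose $p>1$ with $e^{(p-1)\vartheta}\ge2\Delta$. Then
\[
\P(E_a\cap\mathcal C_{wu})\le\P(E_a)^{1/p}\,\widehat M(w,u)^{1-1/p}\le Ce^{-cs}\,\widehat M(w,u)^{1-1/p}.
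\]
The entrywise power $\widehat M^{1-1/p}$ has bounded row and column sums, because $x^{1-1/p}\le xe^{\vartheta\ell}+e^{-(p-1)\vartheta\ell}$ for all $x,\ell\ge0$.

Finally, $\widehat M$ depends only on $r(a)$ and on the orderings of the later rounds, which are independent of $\cH_a$. Let $M_{r(a)}$ be a large constant times the mean of $\widehat M+\widehat M^{1-1/p}$ over these orderings. Then \eqref{eq:crit2} holds.
\end{proof}

Theorem \ref{thm:main1} follows from Theorem \ref{thm:SF}, Lemma \ref{lem:window} and the Appendix.

\section{Main results: Dobrushin regime}

In this section we prove Theorem \ref{thm:main2}. Assume throughout that the symmetric matrix $R$ has row sums at most $\alpha<1$, and let $k$ be arbitrary. Contacts are of no use when the degrees are unbounded, so we work with the meeting time itself.

\subsection{Healing of a single disagreement}

Fix $\lambda>1$ with $\lambda^2\alpha<1$, and put $A=I-\lambda R$ and $M=(I-\lambda^2R)^{-1}$. The matrix $M$ is nonnegative and has bounded row and column sums. Call $f\ge0$ \emph{admissible} if $\lambda^2Rf\le f$. The constant vector $\one$ is admissible, and so is $Mp$ for any $p\ge0$. Admissible vectors satisfy $A^{-1}f\le Cf$.

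Let $T_v=I-e_ve_v^\top A$. This nonnegative matrix replaces the coordinate $p(v)$ of a vector $p$ by $\lambda(Rp)(v)$. For $a\le i\le j$, let $T_{i,j}$ be the product of the matrices $T_{v_l}$ over the steps $l\in(i,j]$ that are ordinary for $a$, with later steps on the left. By \eqref{eq:dob},
\[
\P(v\in D_j^a\mid\cG_i,\omega)\le p_j(v),\qquad\text{where }p_j=T_{i,j}\one_{D_i^a}.
\]

\begin{lemma}\label{lem:GS}
There is $\eta>0$ such that, for every $\cG_i$-measurable admissible $f$,
\begin{enumerate}
\item[(i)] $T_{i,j}^\top f\le Cf$;
\item[(ii)] $\E[\langle f,p_{kr}\rangle\mid\cG_i]\le Ce^{-2\eta\kappa(r-r(i))}f(D_i^a)$ for all $r\ge r(i)$;
\item[(iii)] $\E\big[\sum_{j>i}e^{\eta\kappa(r(j)-r(i))}f(v_j)\,(p_{j-1}+p_j)(v_j)\bigm|\cG_i\big]\le Cf(D_i^a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $T_v^\top=AT_vA^{-1}$. So $T_{i,j}^\top=A\overline TA^{-1}$, where $\overline T$ is the product in the reverse order. Since $Ag\le g$ for $g\ge0$, it follows that $T_{i,j}^\top f\le C\overline Tf$. Updating a set $U$ in any order maps $f$ to a vector that is at most $f-(1-\lambda^{-1})f\one_U$. This proves (i). It also shows that a complete round maps $f$, on average, to at most $(1-c\kappa)f$. The rounds are independent, which proves (ii).

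For (iii), let $p\ge0$. The vector $g=A^{-1}p$ satisfies $g\ge p$ and $T_vg\le g$ for all $v$. So throughout a round that starts from $p$, all the iterates are at most $A^{-1}p$. The rest of round $r(i)$ therefore contributes at most $2\langle f,A^{-1}\one_{D_i^a}\rangle\le Cf(D_i^a)$. Apart from the exponential factor, a later round $r$ contributes on average at most $C\kappa\langle f,p_{k(r-1)}\rangle$. Now sum over $r$ using (ii).
\end{proof}

Taking $f=\one$, we obtain for $i\ge a$
\begin{equation}\label{eq:one}
\E\big[\#\{j>i:v_j\in D^a_{j-1}\}\bigm|\cG_i\big]\le C|D_i^a|,\qquad\P(E_a\mid\cG_i)\le Ce^{-\eta\kappa(t+s-r(i))}|D_i^a|,
\end{equation}
where the second bound requires $i\le k(t+s)$.

\subsection{Cutoff window upper bound}

Fix $b<a$, and put
\[
f=M\one_{D^b_{a-1}},\qquad\gamma=\min(f,1),\qquad p_j=T_{a,j}\one_{S_a}.
\]
Then $R\gamma\le\gamma$, and $\gamma=1$ on $D^b_{a-1}$. The next lemma says that, until they meet, the two damage processes obey the bounds that independent processes would.

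\begin{lemma}\label{lem:three}
For all $j\ge a$ and $w,u\in V$,
\[
\E\big[|D_j^a|;\ w\in D_j^a,\ u\in D_j^b,\ \zeta>j\bigm|\cG_a,\omega\big]\le C\,p_j(w)\gamma(u).
\]
\end{lemma}

\begin{proof}
For $a\le i\le j$ put $g_i=T_{i,j}^\top\one$. By Lemma \ref{lem:GS}(i), $0\le g_i\le K_0$ for a constant $K_0$. Define
\[
\mathcal L_i=\frac{K_0}{\lambda-1}+g_i(D_i^a).
\]
At a step that is ordinary for $a$ we have $g_{i-1}=T_{v_i}^\top g_i$. At an exceptional step $\mathcal L_i=\mathcal L_{i-1}$. So by \eqref{eq:dob}, $\mathcal L_i$ is a supermartingale given $\omega$. Moreover,
\[
\mathcal L_i\le\mathcal L_{i-1}+K_0\one\{v_i\in D_i^a\}\le\lambda\mathcal L_{i-1}.
\]
Let $q_i(w,u)=\E[\mathcal L_i;\,w\in D_i^a,\,u\in D_i^b,\,\zeta>i\mid\cG_a,\omega]$. We show by induction that $q_i(w,u)\le Cp_i(w)\gamma(u)$, with one constant for all $i$. This suffices, since $\mathcal L_j\ge|D_j^a|$.

The claim holds at $i=a$, because $\zeta>a$ implies $D_a^b\subset D^b_{a-1}$. It is trivial when $w=u$. For $w\ne u$ there are three cases.
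\begin{itemize}
\item Suppose $v_i=w$ and the step is ordinary for $a$. Then \eqref{eq:dob} gives $q_i(w,u)\le\lambda\sum_zR_{wz}q_{i-1}(z,u)$, while $p_i(w)=\lambda(Rp_{i-1})(w)$.
\item Suppose $v_i=u$ and the step is ordinary for $b$. On the event in question $v_i\notin D_i^a$, so $\mathcal L_i\le\mathcal L_{i-1}$. Hence $q_i(w,u)\le\sum_zR_{uz}q_{i-1}(w,z)$, and we use $R\gamma\le\gamma$ and $p_i(w)=p_{i-1}(w)$.
\item Otherwise the step changes neither membership, nor the value $p(w)$. The supermartingale property gives $q_i(w,u)\le q_{i-1}(w,u)$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:meet}
We have $\E\big[e^{\eta\kappa(r(\zeta)-r(a))}|D_\zeta^a|;\ \zeta<\infty\bigm|\cH_a\big]\le Cf(S_a)$.
\end{lemma}

\begin{proof}
We have $|D_a^a|\le2$, and both $\one_{D^b_{a-1}}$ and $R\one_{D^b_{a-1}}$ are at most $f$. So by Lemma \ref{lem:hazard}, the event $\zeta=a$ contributes at most $Cf(S_a)$.

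If $\zeta=i>a$, then almost surely $D^a_{i-1}\ne\emptyset$, so $|D_i^a|\le2|D^a_{i-1}|$. We combine the three cases of Lemma \ref{lem:hazard} with Lemma \ref{lem:three} at time $i-1$.

Given $\omega$, a step that is ordinary for both indices contributes at most
\[
Ce^{\eta\kappa(r(i)-r(a))}(Rp_{i-1})(v_i)\,(R\gamma)(v_i)\le Ce^{\eta\kappa(r(i)-r(a))}p_i(v_i)f(v_i).
\]
By Lemma \ref{lem:GS}(iii), these terms sum to at most $Cf(S_a)$ on average.

After step $a$ there is at most one exceptional step for each of $a$ and $b$, and it lies in round $r(a)$. For the one belonging to $a$, take $w=v_a$ in Lemma \ref{lem:three}. This vertex is still damaged and $p_{i-1}(v_a)=1$, so the contribution is at most $C(R\gamma)(S_a)\le Cf(S_a)$.

For the one belonging to $b$, take $u=v_b$, which is also still damaged. Since $S_b\subset D^b_{a-1}$, the contribution is at most
\[
C\langle R\one_{S_b},p_{i-1}\rangle\le C\langle f,p_{i-1}\rangle\le Cf(S_a),
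\]
by Lemma \ref{lem:GS}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main2}]
The bounds \eqref{eq:one} at $i=a$ give \eqref{eq:crit1}. Next, $O_{ab}$ counts only steps after $\zeta$. Applying \eqref{eq:one} at the stopping time $\zeta$, and using $r(a)\le t$, we get
\[
\E[O_{ab}\mid\cG_\zeta]\le C|D_\zeta^a|,\qquad\P(E_a\cap I_{ab}\mid\cG_\zeta)\le Ce^{-\eta\kappa s}e^{\eta\kappa(r(\zeta)-r(a))}|D_\zeta^a|
\]
on $\{\zeta<\infty\}$. By Lemma \ref{lem:meet}, \eqref{eq:crit2} holds with $M_r=CM$. Proposition \ref{prop:criterion} and Lemma \ref{lem:window} complete the proof.
\end{proof}

\section{Main results: order of the mixing time}

In this section we prove Theorem \ref{thm:main3}. Cutoff follows from \eqref{eq:window} once the lower bound on $\tmix(1/4)$ is established.

\subsection{Mixing time upper bound}

Run two chains with a common schedule and common uniform variables. After $t$ rounds, they disagree at no more than $Cne^{-c\kappa t}$ vertices on average. In the setting of Theorem \ref{thm:main1}, this is Lemma \ref{lem:frozen} with $\Lambda=\emptyset$, for $t$ a multiple of $m_0$. In the setting of Theorem \ref{thm:main2}, it follows from the proof of Lemma \ref{lem:GS}(ii), started from the vector $\one$. Hence $\tmix(1/4)\le C\kappa^{-1}\log n$.

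\subsection{Mixing time lower bound}

Put $J_v=\sum_uJ_{uv}$. In both settings $J_v\le C$, so the local fields are bounded. Vertices with $J_v=0$ play no part in the following estimate, and we omit them from it.

Fix the schedule, and let $\delta_i(v)$ be the probability that the coupled chains from the all-plus and all-minus configurations disagree at $v$ after step $i$. Since the fields are bounded,
\[
\delta_i(v_i)\ge c_0\sum_uJ_{uv_i}\delta_{i-1}(u).
\]
Take $c_0$ so small that $g_v:=-\log(c_0J_v)\ge1$ for all $v$. Let $x_0=0$, and let $x_i$ differ from $x_{i-1}$ only at $v=v_i$, where
\[
x_i(v)=g_v+J_v^{-1}\sum_uJ_{uv}x_{i-1}(u).
\]
By Jensen's inequality and induction, $\delta_i\ge e^{-x_i}$.

This recursion is exact coordinate descent for the energy
\[
\mathcal Q(x)=\tfrac12\sum_{uv\in\mathcal E}J_{uv}(x(u)-x(v))^2-\sum_vJ_vg_vx(v).
\]
If $\varepsilon_i$ is the increment at step $i$, then $\mathcal Q$ decreases by $\frac12J_{v_i}\varepsilon_i^2$ at that step. Put
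\[
F=\sum_vJ_vg_vx_N(v)=\sum_{i\le N}J_{v_i}g_{v_i}\varepsilon_i .
\]
Then $\frac12\sum_iJ_{v_i}\varepsilon_i^2=-\mathcal Q(x_N)\le F$. The Cauchy--Schwarz inequality gives $F\le2\sum_iJ_{v_i}g_{v_i}^2\le CN$. Applying Jensen's inequality with the weights $J_v$, whose sum is at least $n/L$, we obtain
\begin{equation}\label{eq:lower}
\sum_v\delta_N(v)\ge cne^{-CN/n}\qquad\text{for every schedule.}
\end{equation}

Now let $\phi(\sigma)=\sum_v\sigma(v)$ and $N=kt$. Then $\xi_a=\E[\phi(Y_N)-\phi(Y_N^a)\mid\cH_a]$, so $|\xi_a|\le2\E[|D_N^a|\mid\cH_a]\le C$ by the healing estimates of Sections 3 and 4. Hence $\Var\phi(X_t)\le CN$ from any starting point.

Take $t=\lfloor c_1\kappa^{-1}\log n\rfloor$ with $c_1$ small. By \eqref{eq:lower}, the means of $\phi(X_t)$ from the two extreme configurations differ by at least $cn^{3/4}$, while both standard deviations are $O(\sqrt{n\log n})$. By Chebyshev's inequality, the two laws are at distance $1-o(1)$. So one of them is at distance at least $1/2-o(1)$ from $\pi$, and $\tmix(1/4)>t$ for large $n$. \qed

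\section{Appendix: verification of {\rm(S)} and {\rm(F)}}

\noindent\textbf{Case (i).} Choose $\lambda>1$ with $\lambda(\Delta-1)\tanh\beta<1$. Let $\Gamma_{uv}$ be the sum of $\prod_j\lambda R_{u_{j-1}u_j}$ over all self-avoiding paths from $u$ to $v$. Its row sums are bounded, and increasing paths are self-avoiding, so (F) holds. Fisher \cite{Fis67} bounds $\Theta_{uv}$ by the same sum with $\lambda=1$, which gives (S).

\medskip
\noindent\textbf{Case (ii).} For $\beta<\beta_c(d)$, the zero-field magnetization at the center of a box with plus boundary conditions decays exponentially in the side length \cite{ABF87}, \cite{DRT19}. By Griffiths' inequality, $\Theta_{uv}$ decays exponentially in the lattice distance, uniformly over subgraphs and tori. This gives (S).

For (F) we use the fact that $d\tanh\beta_c(d)<1$. For $d=2$ this follows from Onsager's value $\tanh\beta_c=\sqrt2-1$. For $d\ge3$, the infrared bound \cite{FSS76} gives
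\[
2d\,\beta_c(d)\le\int_{[-\pi,\pi]^d}\frac1{1-d^{-1}\sum_j\cos\theta_j}\,\frac{d\theta}{(2\pi)^d}.
\]
The integral is nonincreasing in $d$ by Jensen's inequality, and equals $1.516\ldots$ when $d=3$.

Choose $\lambda>1$ with $\rho:=\lambda^2d\tanh\beta<1$. Given an ordering, let $P_{uv}=R_{uv}\one\{u\text{ precedes }v\}$. This matrix is nilpotent and satisfies $P+P^\top=R$. Since $R$ has row sums at most $2d\tanh\beta$,
\[
\langle g,(I-\lambda^2P)g\rangle\ge(1-\rho)\|g\|_2^2\qquad\text{for all }g.
\]
So every entry of $\sum_j\lambda^{2j}P^j=(I-\lambda^2P)^{-1}$ is at most $(1-\rho)^{-1}$. As $P^j(u,v)=0$ for $j<\dist(u,v)$, the sum in (F) is
\[
\sum_j\lambda^jP^j(u,v)\le(1-\rho)^{-1}\lambda^{-\dist(u,v)}=:\Gamma_{uv}.
\]
Balls in $G$ grow polynomially, so $\Gamma$ has bounded row sums.

\medskip
\noindent\textbf{Case (iii).} Condition (S) is assumed. An increasing path has fewer than $q$ edges, so (F) holds with $\lambda=2$ and $\Gamma=\sum_{j<q}(2R)^j$. \qed

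\end{document}
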